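\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\poss}{\texttt{POSS}}
\newcommand{\cert}{\texttt{CERT}}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\accum}{\mathrm{accum}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\Dav}{\mathrm{Dav}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Position-Dependent Accumulation over Order-Incomplete Data:\\
A Dichotomy for Finite Monoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query over partially ordered relations may end with an accumulation, which
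maps each tuple and its position to a monoid and multiplies the images.
Amarilli, Ba, Deutch, and Senellart showed that possibility and certainty of
the result are NP-complete and coNP-complete for some such queries, and asked
whether possibility is tractable for finite groups. We classify all finite
monoids, in data complexity and with maps that may depend on positions. For a
finite group, both problems are in polynomial time for every query. For any
other finite monoid, some query makes them NP-complete and coNP-complete. The
classification of possibility extends to finitely generated monoids with
polynomial-time products, using non-uniform reductions for infinite torsion
groups. We also show that possibility is W[1]-hard when parameterized by the
order of the group, even for cyclic groups.
\end{abstract}

\section{Introduction}

When ordered data from several sources is merged, the order of the result is
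usually known only in part. A summary of the merged data is then uncertain too,
especially if it treats an item differently depending on where the item occurs.
Checksums are an example: they often weight each item by its position and add
the results modulo an integer, and some of them work in a non-abelian
group~\cite{verhoeff}. Given a checksum and a partial order, one may ask whether
some compatible total order produces that checksum.

Amarilli, Ba, Deutch, and Senellart~\cite{abds} formalize such questions as the
\emph{possibility} (\poss) and \emph{certainty} (\cert) problems for queries
that accumulate in a monoid. Their main results are that these problems are
NP-complete and coNP-complete in data complexity, already for one particular
finite monoid. They show that \cert{} is tractable for cancellative monoids, and
that \poss{} is tractable for finite monoids under restrictions on both the
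query operators and the input orders. They leave open the case of \poss{} for
finite groups, and ask for a dichotomy. Amarilli and Paperman~\cite{ap} later
studied accumulation that \emph{ignores positions}. In that setting they
classified the aperiodic monoids, and proved tractability for groups when the
order is a disjoint union of chains.

This paper treats accumulation as it is defined in~\cite{abds}, where the
contribution of a tuple is any polynomial-time function of its value \emph{and
its position}. The difference is visible on abelian groups. If positions are
ignored, all orders give the same result and there is nothing to decide. With
positions, we will see that these groups can encode the search for a clique.
Our contributions are the following.

\paragraph*{A Dichotomy on Monoids (Section~\ref{sec:general})}
If a finite monoid is a group, then \poss{} and \cert{} are in PTIME for every
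query that accumulates in it. If it is not a group, then they are NP-complete
and coNP-complete for some query, even on totally ordered inputs. Further, every
infinite finitely generated monoid with polynomial-time products has a query for
which \poss{} is NP-hard; for torsion groups, the reduction uses polynomial
advice. The classification is by monoid, not by individual query, and the hard
queries use positions.

\paragraph*{An Algorithm for Finite Groups (Section~\ref{sec:groups})}
The tractable side is our main technical result. Given a partial order on $n$
elements and a finite group~$G$, we construct $n^{O(|G|^2)}$ linear extensions
that yield all possible results, simultaneously for all accumulation maps. For
abelian~$G$, the exponent is linear in the Davenport constant of~$G$, which is
at most~$|G|$.

\paragraph*{Dependence on the Group (Section~\ref{sec:lower})}
For abelian groups, this exponent is optimal up to a constant factor among sets
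of linear extensions that do not depend on the map. For arbitrary algorithms, we
show that \poss{} is W[1]-hard in the order of the group, even for cyclic groups.

\paragraph*{Language Extensions (Section~\ref{sec:ext})}
Tractability for finite groups is preserved by duplicate elimination. With
group-by, \poss{} is NP-complete for a query that accumulates in~$\ZZ_2$.

\medskip
Section~\ref{sec:model} recalls the model, Section~\ref{sec:compare} discusses
earlier work and the techniques that we borrow, and Section~\ref{sec:conclusion}
lists open questions.

\section{Data Model and Problem Definition}\label{sec:model}

We follow the definitions of~\cite{abds} and write $[n]=\{1,\dots,n\}$. Tuples
take their values in a countable domain containing~$\NN$, with integers written
in binary. A \emph{po-relation} $\Gamma=(\ID,T,<)$ is a finite poset $(\ID,<)$ of
\emph{identifiers} with a map $T$ from identifiers to tuples of a common arity.
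If $x<y$, then $x$ is an \emph{ancestor} of~$y$ and $y$ is a \emph{descendant}
of~$x$. A \emph{linear extension} is a listing
$\sigma=(\sigma_1,\dots,\sigma_n)$ of~$\ID$ in which every identifier comes
after its ancestors. The corresponding lists $(T(\sigma_1),\dots,T(\sigma_n))$
form the set $\pw(\Gamma)$ of \emph{possible worlds}.

A \emph{po-database} $D$ assigns a po-relation to each relation name. A
\emph{PosRA query} $Q$ computes a po-relation $Q(D)$ using constant relations,
selection, projection, union, direct product, and lexicographic product
$\times_{\mathtt{LEX}}$. Of their semantics we only need that the lexicographic
product of~$\Gamma$ with a one-tuple relation appends that tuple to all tuples
of~$\Gamma$ and keeps the order.

Let $(\calM,\oplus,\varepsilon)$ be a monoid. An \emph{accumulation map} $h$
sends a tuple and a position to~$\calM$, and
\[
\accum_{h,\oplus}(t_1,\dots,t_n)=h(t_1,1)\oplus\dots\oplus h(t_n,n).
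\]
The maps $h$, $\oplus$, and $\accum_{h,\oplus}$ must be computable in PTIME. A
\emph{query accumulating in~$\calM$} has the form $Q=\accum_{h,\oplus}(Q')$ with
$Q'$ in PosRA, and $Q(D)$ is the set of results on the possible worlds
of~$Q'(D)$. Given $D$ and $v\in\calM$, the problem \poss{} asks whether
$v\in Q(D)$, and \cert{} asks whether $Q(D)=\{v\}$. The query is fixed unless we
say otherwise.

\begin{fact}[{\cite[Proposition~2.2 and Theorems~4.1, 4.2, 5.3]{abds}}]
\label{fact:abds}
\leavevmode
\begin{enumerate}
\item[(a)] For a fixed PosRA query $Q$, the po-relation $Q(D)$ is computable in
PTIME.
\item[(b)] For a fixed query with accumulation, \poss{} is in NP and \cert{} is
in coNP.
\item[(c)] There is a PosRA query $Q_0$ for which it is NP-hard to decide, given
$D$ and a list~$L$, whether $L\in\pw(Q_0(D))$, even if all relations of~$D$ are
totally ordered.
\end{enumerate}
\end{fact}

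We call a monoid \emph{effective} if equality of elements and products of lists
of elements are computable in PTIME. All finite monoids are effective. A monoid
in which every element has a positive power equal to~$\varepsilon$ is a group,
called a \emph{torsion group}.

A sequence in a finite abelian group $G$ is \emph{zero-sum-free} if no nonempty
subsequence sums to~$0$. The \emph{Davenport constant} $\Dav(G)$ is one more than
the maximal length of such a sequence. It is well known that $\Dav(G)\le|G|$,
that $\Dav(\ZZ_m)=m$, and that $\Dav(\ZZ_2^r)=r+1$.

\section{General Complexity Results}\label{sec:general}

We now state the classification, which Table~\ref{tab:summary} summarizes.

\begin{theorem}\label{thm:main}
Let $\calM$ be an effective, finitely generated monoid.
\begin{enumerate}
\item[(i)] If $\calM$ is a finite group, then \poss{} and \cert{} are in PTIME
for every fixed query accumulating in~$\calM$.
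\item[(ii)] If $\calM$ is not a torsion group, then \poss{} is NP-complete for
some query accumulating in~$\calM$. If $\calM$ is moreover finite, then the
query can be chosen so that \cert{} is coNP-complete as well.
\item[(iii)] If $\calM$ is an infinite torsion group, then, for some query
accumulating in~$\calM$, \poss{} is NP-complete under polynomial-time reductions
with polynomial advice. In particular, it is not in PTIME unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
The lower bounds hold even when all input po-relations are totally ordered.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{Data complexity of the hardest query for each effective, finitely
generated monoid. Exponents refer to the number of tuples to be accumulated.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
\textbf{Monoid} & \poss & \cert\\
\midrule
finite abelian group $G$ & PTIME, exponent $O(\Dav(G))$ & PTIME \cite{abds}\\
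finite group $G$ & PTIME, exponent $O(|G|^2)$ & PTIME \cite{abds}\\
finite, not a group & NP-c. & coNP-c.\\
\midrule
infinite, not a torsion group & NP-c. & not classified here\\
infinite torsion group & NP-c.\ with advice & PTIME \cite{abds}\\
\bottomrule
\end{tabular}
\end{table}

Part~(i) will follow from the stronger Theorem~\ref{thm:universal}. Parts~(ii)
and~(iii) have a short common proof, which we give here.

\begin{proof}[Proof of (ii) and (iii)]
Membership is Fact~\ref{fact:abds}(b). For hardness, take an instance $(D,L)$ of
the problem in Fact~\ref{fact:abds}(c), with $L=(t_1,\dots,t_n)$. We may assume
that $Q_0(D)$ has $n$ identifiers, as otherwise the instance is negative.

Let $A\subseteq\calM$ be a fixed finite set, chosen below, and consider the query
\[
Q=\accum_{h,\oplus}(Q_0\times_{\mathtt{LEX}}R)
\]
with $R$ a fresh unary relation name. We interpret $R$ by a single tuple
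$\langle c\rangle$, where the integer $c$ encodes a list of triples
$(t_i,s_i,s_i')_{i\in[n]}$ with $s_i,s_i'\in A$. We let $h(\langle t,c\rangle,i)$
be $s_i$ if $t=t_i$ and $s_i'$ otherwise. If $c$ is not such a code or $i>n$, we
let it be~$\varepsilon$. This is a fixed PTIME map, and the input relations are
all totally ordered.

For (ii), pick $a\in\calM$ with no positive power equal to~$\varepsilon$. Take
$A=\{\varepsilon,a\}$, $s_i=\varepsilon$, and $s_i'=a$. A world of $Q_0(D)$ that
differs from $L$ in $j$ positions has result~$a^j$. Hence $\varepsilon$ is
possible iff $L\in\pw(Q_0(D))$. If $\calM$ is finite, replace $a$ by an
idempotent positive power. Every result is then $\varepsilon$ or~$a$, so $a$ is
certain iff $L\notin\pw(Q_0(D))$.

For (iii), let $A$ consist of $\varepsilon$ and a finite set of generators. As
$\calM$ is infinite, shortest expressions of its elements as products of
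generators can be arbitrarily long. A prefix of a shortest expression is again
one. So, for each~$n$, some $v_n\in\calM$ has a shortest expression
$s_1\oplus\dots\oplus s_n$. The advice supplies such an expression for every $n$
up to the input length. We use these $s_i$ and set $s_i'=\varepsilon$. The
list~$L$ has result~$v_n$, and any other list of length~$n$ gives a product of
fewer than $n$ generators. Hence $v_n$ is possible iff $L\in\pw(Q_0(D))$.
\end{proof}

\section{Tractability for Finite Groups}\label{sec:groups}

Let $P=(\ID,<)$ be a poset with $n\ge2$ elements and $G$ a finite group. A
\emph{table} is any function $f:\ID\times[n]\to G$. The \emph{value} of a listing
$\sigma$ of~$\ID$ is $f(\sigma_1,1)\cdots f(\sigma_n,n)$. A set $E$ of linear
extensions of~$P$ is \emph{universal for~$G$} if, for every table, each value of
a linear extension of~$P$ is also the value of a member of~$E$.

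\begin{theorem}\label{thm:universal}
Given $P$ and an integer $K\ge1$, we can compute in time $n^{O(K)}$ a set
$E_K(P)$ of linear extensions that is universal for every finite group $G$ with
$2|G|^2\le K$, and for every finite abelian group $G$ with $\Dav(G)\le K$.
\end{theorem}

The algorithm repeatedly guesses the positions of a few identifiers and fills
the other positions greedily. We will show that, whenever the greedy completion
misses a possible value, there is a next guess that keeps this value reachable
and reserves two positions whose exchange destroys it. The reserved exchanges
can be combined freely, and every nonempty combination destroys the value. We
will then bound the number of such exchanges in terms of~$G$.

\subsection{Frames and Greedy Completion}

Guesses are recorded as follows.

\begin{definition}
A \emph{pin} is a tuple $(z,i,\alpha,\beta)$ with $z\in\ID$ and
$1\le\alpha\le i\le\beta\le n$. A linear extension $\sigma$ \emph{satisfies} it
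if $\sigma_i=z$, all ancestors of~$z$ are at positions less than~$\alpha$, and
all descendants of~$z$ are at positions greater than~$\beta$.

Given a set $\Pi$ of pins, the identifiers $z$ and positions $i$ of its pins are
\emph{pinned}, and the others are \emph{free}. We call $\Pi$ a \emph{frame} if
its pairs $(z,i)$ form a partial bijection and all its bounds $\alpha,\beta$ are
pinned positions. We write $\LE(\Pi)$ for the set of linear extensions that
satisfy all pins of~$\Pi$.
\end{definition}

A frame gives each free identifier $x$ a \emph{release time} and a
\emph{deadline}:
\begin{align*}
r(x)&=\max\bigl(\{0\}\cup\{\beta\mid(z,i,\alpha,\beta)\in\Pi,\ z<x\}\bigr),\\
d(x)&=\min\bigl(\{n+1\}\cup\{\alpha\mid(z,i,\alpha,\beta)\in\Pi,\ x<z\}\bigr).
\end{align*}
Three properties are immediate from the definitions.
\begin{itemize}
\item[(F1)] Each member of $\LE(\Pi)$ puts each free identifier $x$ at a free
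position $i$ with $r(x)<i<d(x)$.
\item[(F2)] Neither $r(x)$ nor $d(x)$ is a free position.
\item[(F3)] If $x<x'$ are both free, then $d(x)\le d(x')$.
\end{itemize}

The \emph{greedy sequence} $\gamma=\gamma(\Pi)$ is built by the
earliest-deadline rule, for $i=1,\dots,n$ in turn. If $i$ is pinned, then
$\gamma_i$ is the identifier pinned there. If $i$ is free, call a free
identifier $y$ \emph{eligible} if it has not been listed, all its ancestors have
been listed, and $r(y)<i$. We take as $\gamma_i$ an eligible identifier of least
deadline, breaking ties by a fixed order. If there is none, the sequence stops.
Thus $\gamma$ need not be a linear extension.

A \emph{child} of $\Pi$ is any frame of the form
\begin{equation}\label{eq:child}
\Pi\ \cup\ \{(\gamma_i,i,i,i)\mid i<p\}\ \cup\
\{(y,q,q,q),\ (x,a,a,b),\ (u,b,a,b)\},
\end{equation}
where $x,y,u\in\ID$, where $p,q,a,b\in[n]$ with $a<b$, and where $\gamma$ has
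length at least $p-1$.

We can now describe the algorithm. It enumerates all frames reachable from the
empty frame by passing to a child at most $K$ times. The set $E_K(P)$ consists of
those of their greedy sequences that are linear extensions. A frame has at most
$n^4$ pins and at most $n^7$ children, so the running time is~$n^{O(K)}$.

\subsection{Exchanges}

To prove universality, we first measure how close a linear extension is to the
greedy sequence. Fix a frame $\Pi$ and $\sigma\in\LE(\Pi)$ with
$\sigma\ne\gamma$. Let $p$ be the first position where $\gamma_p$ is undefined or
differs from~$\sigma_p$. This position is free, and $\sigma_p$ is eligible at
step~$p$. So $y=\gamma_p$ is in fact defined, and $d(y)\le d(\sigma_p)$. Let
$q>p$ be the position of $y$ in~$\sigma$. By~(F1), $q$ is free and
$q<d(y)\le d(\sigma_p)$. We can therefore define
\[
a=\max\{i\mid p\le i<q,\ i\text{ is free},\ d(\sigma_i)>q\}.
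\]
The \emph{$\Pi$-rank} of $\sigma$ is the triple $(p,-q,a)$, and ranks are
compared lexicographically. If $\gamma$ belongs to $\LE(\Pi)$, we give it a rank
above all others.

The next lemma finds an exchange that increases the rank. What matters is that
the same exchange works for \emph{every} linear extension of a suitable child, so
that later guesses cannot interfere with it.

\begin{lemma}\label{lem:exchange}
Let $\Pi$ be a frame and $\sigma\in\LE(\Pi)$ with $\sigma\ne\gamma(\Pi)$. There
are positions $a<b\le q$, free in~$\Pi$, and a child $\Pi'$ of~$\Pi$ such that:
\begin{enumerate}
\item[(1)] $\sigma\in\LE(\Pi')$.
\item[(2)] For every $\tau\in\LE(\Pi')$, exchanging the entries of~$\tau$ at
positions $a$ and $b$ gives a member of $\LE(\Pi)$ whose $\Pi$-rank exceeds that
of~$\sigma$.
\item[(3)] The positions pinned in $\Pi'$ are those pinned in~$\Pi$, those of a
possibly empty initial interval of~$[n]$, and $a,b,q$. If $q\ne b$, then $q-1$ is
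pinned in~$\Pi$. If $b\ne a+1$, then $a+1$ and $b-1$ are pinned in~$\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, ``free'', ``pinned'', $r$, and $d$ refer to~$\Pi$. Let $p,q,a,y$
be as in the definition of the rank. Set $b=a+1$ if $a+1$ is free, and $b=q$
otherwise. Then $b$ is free and $a<b\le q$. Let $x=\sigma_a$ and $u=\sigma_b$,
and define $\Pi'$ by~\eqref{eq:child}.

For (1), only the last two pins need an argument. We first show that all
descendants of~$x$ come after position~$q$ in~$\sigma$. A pinned descendant is at
a position at least $d(x)>q$. A free descendant has deadline greater than~$q$
by~(F3), so it is not strictly between $a$ and~$q$, by maximality of~$a$. Nor is
it~$y$, since the ancestors of~$y$ come before position $p\le a$.

Next, all ancestors of~$u$ come before position~$a$. If $b=q$, then $u=y$ and we
have just seen this. If $b=a+1$, the only possible exception is~$x$, whose
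descendants come after position $q\ge b$. Clearly the ancestors of~$x$ come
before~$a$ and the descendants of~$u$ come after~$b$. So $\sigma$ satisfies all
pins of~$\Pi'$. In particular, their pairs form a partial bijection, and $\Pi'$
is a frame.

For (2), we first check that
\begin{equation}\label{eq:window}
r(x),\,r(u)<a\qquad\text{and}\qquad d(x),\,d(u)>b.
\end{equation}
We have $r(x)<a$ and $d(u)>b$ by~(F1), and $d(x)>q\ge b$ by the choice of~$a$. If
$b=q$, then $r(u)=r(y)<p\le a$. If $b=a+1$, then $r(u)\le a$ by~(F1) and
$r(u)\ne a$ by~(F2).

Now let $\tau\in\LE(\Pi')$ and let $\tau'$ result from the exchange. By the last
two pins, the exchanged entries are $x$ and~$u$, their ancestors come before~$a$,
and their descendants come after~$b$. Hence $\tau'$ is a linear extension. Only
the free identifiers $x$ and $u$ have moved, so $\tau'$ satisfies $\Pi$
by~\eqref{eq:window}. Further, $\tau'$ agrees with $\gamma$ before position~$p$.
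We compare ranks in three cases.
\begin{itemize}
\item If $b=q$ and $a=p$, then $\tau'_p=y=\gamma_p$. So $\tau'=\gamma$, or the
first component of the rank increases.
\item If $b=q$ and $a>p$, then $y$ is at position $a$ in~$\tau'$. The first
component is still~$p$, and the second increases from $-q$ to~$-a$.
\item If $b<q$, then $y$ stays at position~$q$, so the first two components are
unchanged. The identifier~$x$, with $d(x)>q$, is now at the free position $b$
with $a<b<q$. So the third component increases.
\end{itemize}

For (3), suppose that $a<q-1$. If $q-1$ were free, then $d(\sigma_{q-1})\ge q$
by~(F1) and $d(\sigma_{q-1})\ne q$ by~(F2), contradicting the maximality of~$a$.
So $q-1$ is pinned. This applies when $q\ne b$, as then $a<b<q$. It also applies
when $b\ne a+1$, in which case $b=q$ and $a+1$ is pinned by the definition
of~$b$.
\end{proof}

Now fix a table with values in~$G$, and let $g$ be the value of some linear
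extension. We define a sequence of frames $\Pi_0=\emptyset,\Pi_1,\dots$, called
the \emph{run for~$g$}, such that each $\LE(\Pi_j)$ has a member of value~$g$.
Given $\Pi_{j-1}$, choose such a member $\sigma$ of maximal $\Pi_{j-1}$-rank. If
$\sigma=\gamma(\Pi_{j-1})$, the run stops. Otherwise, Lemma~\ref{lem:exchange}
gives a child $\Pi_j$ with $\sigma\in\LE(\Pi_j)$, and a pair of positions
$(a_j,b_j)$ that we call the $j$-th \emph{swap}.

The positions of the $j$-th swap are free in $\Pi_{j-1}$ and pinned in~$\Pi_j$,
so different swaps share no position. For a set $S$ of swaps, we can thus write
$\sigma^S$ for the result of applying them to~$\sigma$, in any order.

\begin{lemma}\label{lem:rigid}
Suppose that the run reaches $\Pi_k$, and let $\sigma\in\LE(\Pi_k)$ have
value~$g$. For every nonempty set $S$ of swaps among the first~$k$, the value of
$\sigma^S$ is not~$g$.
\end{lemma}

\begin{proof}
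We have $\LE(\Pi_0)\supseteq\dots\supseteq\LE(\Pi_k)$, and the $j$-th swap maps
$\LE(\Pi_j)$ into $\LE(\Pi_{j-1})$. Apply the swaps of $S$ by decreasing index.
Inductively, the $j$-th swap is then applied to a member of $\LE(\Pi_j)$. Let
$j$ be the least index in~$S$. By Lemma~\ref{lem:exchange}(2), $\sigma^S$ belongs
to $\LE(\Pi_{j-1})$, and its rank exceeds the maximal rank of a member of
value~$g$.
\end{proof}

\subsection{Bounding the Length of a Run}

Fix $k$ and $\sigma$ as in Lemma~\ref{lem:rigid}, and consider only the first $k$
swaps. The abelian case is now immediate.

\begin{lemma}\label{lem:abelian}
If $G$ is abelian, then $k<\Dav(G)$.
\end{lemma}

\begin{proof}
Write $G$ additively, and let $\delta_j$ be the change of value when the $j$-th
swap is applied to~$\sigma$. A swap alters only the terms at its own two
positions, so these changes add up. By Lemma~\ref{lem:rigid}, the sequence
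$\delta_1,\dots,\delta_k$ is zero-sum-free.
\end{proof}

In a non-abelian group, the effect of a swap depends on which other swaps are
applied. We identify a swap $(a,b)$ with the interval $[a,b]$, and first handle
two special arrangements.

\begin{lemma}\label{lem:growth}
A set of swaps that are pairwise disjoint, or pairwise nested, has fewer than
$|G|$ members.
\end{lemma}

\begin{proof}
Renumber these swaps as $(a_1,b_1),\dots,(a_t,b_t)$, from left to right in the
first case and from the inside out in the second. Let $J_0=\emptyset$, and let
$J_s$ be $[1,b_s]$ in the first case and $[a_s,b_s]$ in the second. These
intervals increase, and $a_s,b_s\in J_s\setminus J_{s-1}$. For $S\subseteq[s]$,
let $c_s(S)$ be the product of the terms of $\sigma^S$ at the positions of~$J_s$.
Let $C_s=\{c_s(S)\mid\emptyset\ne S\subseteq[s]\}$.

The first $s$ swaps change nothing outside~$J_s$, so $c_s(\emptyset)\notin C_s$
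by Lemma~\ref{lem:rigid}. Further, for $s\ge1$ there are $\lambda,\rho\in G$ with
$c_s(S\cup\{s\})=\lambda\,c_{s-1}(S)\,\rho$ for all $S\subseteq[s-1]$. Thus $C_s$
contains an injective image of $C_{s-1}\cup\{c_{s-1}(\emptyset)\}$, and
$|C_s|\ge|C_{s-1}|+1$. We obtain $t\le|C_t|<|G|$.
\end{proof}

The swaps of a run may also cross. We control this using
Lemma~\ref{lem:exchange}(3). Call a swap $(a,b)$ \emph{short} if $b=a+1$. A
\emph{block} of a frame is a maximal interval of pinned positions, and it is
\emph{inner} if it does not contain position~$1$.

\begin{lemma}\label{lem:block}
Every inner block of $\Pi_j$ contains a short swap of index at most~$j$.
\end{lemma}

\begin{proof}
We use induction on~$j$; the frame $\Pi_0$ has no blocks. Let $J$ be an inner
block of~$\Pi_j$. If $J$ contains a position pinned in $\Pi_{j-1}$, then it
contains an inner block of $\Pi_{j-1}$, and the induction hypothesis applies.

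Otherwise, by maximality of~$J$, no position in or next to $J$ is pinned in
$\Pi_{j-1}$. Let $a,b,q$ be the positions used at step~$j$. As $J$ is inner, it
avoids the initial interval in Lemma~\ref{lem:exchange}(3), so
$J\subseteq\{a,b,q\}$. If $q\ne b$, then $q-1$ is pinned in $\Pi_{j-1}$, so
$q\notin J$. Hence $J$ contains $a$ or~$b$. The swap $(a,b)$ must be short, as
otherwise both $a$ and $b$ have a neighbor pinned in $\Pi_{j-1}$. So $J$ contains
both of its positions.
\end{proof}

This lets us split all swaps into few nested families.

\begin{lemma}\label{lem:general}
For every finite group $G$, we have $k<2|G|^2$.
\end{lemma}

\begin{proof}
Let $[\ell_1,\ell_1+1],\dots,[\ell_e,\ell_e+1]$ be the short swaps, from left to
right. They are pairwise disjoint, so $e<|G|$ by Lemma~\ref{lem:growth}.

Consider the $j$-th swap $[a,b]$. If it is not short, then in $\Pi_{j-1}$ the
positions $a,b$ are free and $a+1,b-1$ are pinned. So one block of $\Pi_{j-1}$
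starts at $a+1$ and one ends at $b-1$; they may coincide. Both lie strictly
between $a$ and~$b$. They are therefore inner, and each contains a short swap by
Lemma~\ref{lem:block}.

Hence every swap, short or not, contains a short swap. Define its \emph{type}
$(i,i')$ as the numbers of the first and last short swaps that it contains. The
previous paragraph also shows the following, which is trivial for short swaps:
\begin{equation}\label{eq:margins}
\text{all positions of $[a,\ell_i]$ and of $[\ell_{i'}+1,b]$ are pinned in
$\Pi_j$.}
\end{equation}

We claim that two swaps $[a,b]$ and $[a',b']$ whose types have the same sum are
nested. First suppose that both have type $(i,i')$, and that $[a',b']$ comes
later in the run. We have $a'\le\ell_i$ and $b'\ge\ell_{i'}+1$. Both positions
are free when this swap is chosen, so \eqref{eq:margins} forces $a'<a$ and
$b'>b$.

Otherwise, up to symmetry, $[a,b]$ has type $(i,i')$ and $[a',b']$ has type
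$(s,s')$ with $s<i\le i'<s'$. The short swap numbered $s$ ends before~$b$ but is
not contained in $[a,b]$, so $a'\le\ell_s<a$. Likewise $b'\ge\ell_{s'}+1>b$. This
proves the claim.

The sum of a type takes at most $2e<2|G|$ values. By Lemma~\ref{lem:growth}, each
value accounts for fewer than $|G|$ swaps.
\end{proof}

We can now finish the proofs of both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $G$ be as in the statement, fix a table, and let $g$ be the value of a linear
extension. By Lemma~\ref{lem:abelian} or Lemma~\ref{lem:general}, the run
for~$g$ stops at a frame $\Pi_k$ with $k<K$. By the stopping condition,
$\gamma(\Pi_k)$ is a linear extension of value~$g$. The algorithm
enumerates~$\Pi_k$, so $\gamma(\Pi_k)\in E_K(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $Q=\accum_{h,\oplus}(Q')$ accumulate in a finite group~$G$. Compute
$Q'(D)=(\ID,T,<)$ by Fact~\ref{fact:abds}(a); the case $|\ID|\le1$ is trivial.
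Let $P=(\ID,<)$ and $f(x,i)=h(T(x),i)$. Take $K=\Dav(G)$ if $G$ is abelian and
$K=2|G|^2$ otherwise. The values of the members of $E_K(P)$ form exactly the
set~$Q(D)$. This decides \poss{} and \cert{} in PTIME, and also gives a
witnessing order for every possible result.
\end{proof}

\section{Dependence on the Group}\label{sec:lower}

Our exponent grows with the group. We give two reasons for this. The first is
that, for abelian groups, universal sets cannot have an exponent of smaller
order.

\begin{proposition}\label{prop:size}
Let $G$ be a finite abelian group and $k=\Dav(G)-1$. On an antichain with
$n\ge k$ elements, every set that is universal for~$G$ has at least
$n(n-1)\cdots(n-k+1)$ members.
\end{proposition}

\begin{proof}
Fix a zero-sum-free sequence $g_1,\dots,g_k$ and distinct identifiers
$x_1,\dots,x_k$. Given distinct positions $p_1,\dots,p_k$, set $f(x_j,i)=g_j$ for
$i\ne p_j$, and set all other entries to~$0$. A linear extension has value~$0$
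iff it puts each $x_j$ at~$p_j$. A universal set must contain such an extension
for each choice of the positions.
\end{proof}

The second reason concerns arbitrary algorithms. For a nontrivial finite abelian
group~$G$, number its elements from $0$ to $|G|-1$, and let
$Q_G=\accum_{h_G,+}(R)$ with $R$ unary. Here $h_G(\langle c\rangle,i)$ is the
element numbered by the $i$-th least significant digit of $c$ in base~$|G|$, and
is zero if $c\notin\NN$. Any poset with a table can be written in PTIME as an
input to~$Q_G$.

\begin{theorem}\label{thm:w1}
Given a graph $H$ with $N$ vertices, an integer $k\ge2$, and a finite abelian
group $G$ with a zero-sum-free sequence of length $27k^2$, we can construct in
time polynomial in $N$, $k$, and $|G|$ an instance of \poss{} for $Q_G$ that is
positive iff $H$ has a $k$-clique. In particular, \poss{} for the queries
$Q_{\ZZ_m}$, with $m$ in the input, is W[1]-hard with parameter~$m$.
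\end{theorem}

We go through an intermediate problem.

\begin{definition}
A \emph{counter system} has \emph{levels} $1,\dots,L$ with targets
$S_1,\dots,S_L\in\NN$, a \emph{capacity}~$\Lambda$, and a finite set of
\emph{counters}. Each counter $X$ has a nonempty interval $I_X\subseteq[L]$
called its \emph{life}, a set of \emph{tested} levels in~$I_X$, and a set of
\emph{allowed} values in $\{0,\dots,\Lambda\}$.

An \emph{assignment} gives each counter a nondecreasing function
$X:I_X\to\{0,\dots,\Lambda\}$. It is a \emph{solution} if it passes the following
\emph{tests}: for each level~$\ell$, that $\sum_{X:\ell\in I_X}X(\ell)=S_\ell$;
and for each counter~$X$ and each of its tested levels~$\ell$, that $X(\ell)$ is
allowed.
\end{definition}

We first encode cliques with few tests. The difficulty is to keep the exponent
of $N$ in the capacity independent of~$k$. We achieve this by letting many
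counters share the same digit of the level sums.

\begin{lemma}\label{lem:clique}
Given $H$ and $k$, we can construct in time $(kN)^{O(1)}$ a counter system with
$O(k^2)$ counters, at most $27k^2$ tests, and capacity $(kN)^{O(1)}$, which has a
solution iff $H$ has a $k$-clique.
\end{lemma}

\begin{proof}
Let the vertex set be~$[N]$. We start from the usual grid encoding of
cliques~\cite{cygan}. A \emph{choice} for cell $(i,j)$ of a $k\times k$ grid is a
pair of vertices, which must be equal if $i=j$ and adjacent otherwise. Choices
for all cells are \emph{consistent} if neighbors in a row agree on the first
component and neighbors in a column agree on the second. Consistent choices have
the form $(v_i,v_j)$, so they exist iff $H$ has a $k$-clique.

Number the cells $1,\dots,k^2$ row by row, reversing direction after each row.
Each pair of neighbors becomes an interval $[a,b]$. Split the horizontal pairs,
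which have $b=a+1$, by the parity of~$a$. Split the vertical pairs by the parity
of the upper row. Within each of these four classes, any two intervals are
disjoint, or nested with distinct endpoints.

Replace each pair by two \emph{wires}, and accordingly each class by two
\emph{layers}. Number the layers $0,\dots,7$. Let $w$ be a wire with an
endpoint~$a$, and let $v$ be the component of the choice at~$a$ on which its
endpoints must agree. Set $c_w(a)=v$ if $w$ is the first wire of its pair, and
$c_w(a)=N-v$ if it is the second. The choices are consistent iff
$c_w(a)\ge c_w(b)$ for all wires $w=[a,b]$, and then equality holds throughout.

There are fewer than $4k^2$ wires. Let $\mu=4k^2N+1$, let $U_w=\mu^j$ for a wire
$w$ in layer~$j$, and take $\Lambda=\mu^8$ and $L=2k^2$. The counters are the
following.
\begin{itemize}
\item Each cell $a$ has a counter $C_a$ with life $\{2a\}$, tested at that level.
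For each choice at~$a$ we allow the value $\sum_w c_w(a)U_w$, summed over the
wires with endpoint~$a$. There is at most one such wire per layer, so this value
is less than~$\Lambda$.
\item Each wire $w=[a,b]$ has a counter $A_w$ with life $[2a,2b]$ and a counter
$B_w$ with life $[2a+1,2b-1]$. Both allow the values $0,U_w,\dots,NU_w$. Call
$2a$, $2a+1$, $2b-1$, $2b$ the \emph{boundary levels} of~$w$. Each of the two
counters is tested at the boundary levels in its life.
\end{itemize}
The target $S_\ell$ is the sum of $NU_w$ over the wires $w=[a,b]$ with
$2a\le\ell\le2b$. There are at most $2k^2+k^2+6\cdot4k^2=27k^2$ tests.

Given consistent choices, give each $C_a$ the corresponding value. For each wire
$w=[a,b]$, let $A_w$ be constantly $(N-c_w(a))U_w$ and $B_w$ be constantly
$c_w(a)U_w$. This is a solution.

Conversely, consider a solution, and pick for each cell $a$ a choice that yields
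the value of~$C_a$. Define the \emph{excess} of a wire $w=[a,b]$ to be zero at
levels outside $[2a,2b]$, and otherwise
\[
e_w(\ell)=A_w(\ell)-NU_w+
\begin{cases}
c_w(a)U_w&\text{if }\ell=2a,\\
B_w(\ell)&\text{if }2a<\ell<2b,\\
c_w(b)U_w&\text{if }\ell=2b.
\end{cases}
\]
The level tests say that $\sum_w e_w(\ell)=0$ for all~$\ell$. The counters $A_w$
and $B_w$ are nondecreasing and end with allowed values, so they never
exceed~$NU_w$. Hence $|e_w(\ell)|\le NU_w$. Further, $e_w$ is nondecreasing on
$[2a+1,2b-1]$, and is a multiple of $U_w$ at the boundary levels.

We claim that all excesses vanish. Otherwise, take the highest layer containing a
wire whose excess is not identically zero, and an inclusion-maximal such wire $w$
in that layer. Let $\ell$ be a boundary level of~$w$. Wires in higher layers, and
wires in the same layer that enclose~$w$, have excess zero by the choice of~$w$.
Any other wire $[a',b']$ of the same layer is disjoint from $w$ or strictly
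inside it, so $\ell\notin[2a',2b']$ and its excess at~$\ell$ is zero. The lower
layers contribute at most $4k^2NU_w/\mu<U_w$ in absolute value. As $e_w(\ell)$ is
a multiple of~$U_w$, it must be zero. So $e_w$ vanishes at all boundary levels,
and then everywhere by monotonicity, a contradiction.

For every wire, we conclude that
\[
(N-c_w(a))U_w=A_w(2a)\le A_w(2b)=(N-c_w(b))U_w.
\]
So $c_w(a)\ge c_w(b)$, and the choices are consistent.
\end{proof}

We next show that accumulation can perform the tests.

\begin{lemma}\label{lem:counter}
Given a counter system with $t$ tests and a zero-sum-free sequence
$g_1,\dots,g_t$ in a finite abelian group~$G$, we can construct a poset, a table,
and $v\in G$ such that some linear extension has value~$v$ iff the system has a
solution. The time is polynomial in $|G|$ and in the size of the system, with
numbers in unary.
\end{lemma}

\begin{proof}
Take a chain $z_0<\dots<z_{L+1}$. For each counter $X$ with life
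$[\ell_1,\ell_2]$, add a chain of $\Lambda$ elements above $z_{\ell_1-1}$ and
below $z_{\ell_2+1}$, and take the transitive closure.

In a linear extension, let $X(\ell)$ be the number of elements of this chain that
precede~$z_\ell$. This function is nondecreasing, is $0$ before the life of~$X$,
and is $\Lambda$ after it. So the linear extension defines an assignment. Every
assignment arises in this way: extend it by $0$ and~$\Lambda$ as above, and list
the next $X(\ell)-X(\ell-1)$ elements of each chain between $z_{\ell-1}$
and~$z_\ell$.

The position of $z_\ell$ is $\ell+1+\sum_X X(\ell)$. So the test of level~$\ell$
holds iff $z_\ell$ is at position
\[
p_\ell=\ell+1+S_\ell+\Lambda\cdot|\{X\mid\max I_X<\ell\}|.
\]
The assignment is therefore a solution iff the following $t$ conditions all hold:
each $z_\ell$ with $\ell\in[L]$ is at position~$p_\ell$; and, for each counter
$X$ and tested level~$\ell$, the number of elements of its chain before
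position~$p_\ell$ is allowed.

The indicator that the $s$-th condition fails for $\sigma$ can be written as
$\kappa_s+\sum_i f_s(\sigma_i,i)$, with an integer $\kappa_s$ and an
integer-valued function~$f_s$. For the first kind of condition, take $\kappa_s=0$
and $f_s(z_\ell,i)=1$ for $i\ne p_\ell$. For the second kind, let $\chi(j)$ be
$0$ if $j$ is allowed for~$X$ and $1$ otherwise. Take $\kappa_s=\chi(0)$, and
$f_s(x,i)=\chi(j)-\chi(j-1)$ when $x$ is the $j$-th element of the chain and
$i<p_\ell$; the sum then telescopes. In both cases all other entries are zero.

Let $f(x,i)=\sum_s f_s(x,i)\,g_s$ and $v=-\sum_s\kappa_s g_s$. The value of
$\sigma$ is $v$ plus the sum of the $g_s$ over the failed conditions. As the
sequence is zero-sum-free, this equals $v$ iff no condition fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Compose Lemmas~\ref{lem:clique} and~\ref{lem:counter}, and write the result as an
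input to~$Q_G$. For the last claim, take $m=27k^2+1$ and the sequence of $m-1$
ones in~$\ZZ_m$, and recall that finding a $k$-clique is W[1]-hard~\cite{cygan}.
\end{proof}

\section{Extensions}\label{sec:ext}

We now consider the two further operators defined in~\cite{abds}.

\subsection{Duplicate Elimination}

By \cite[Theorem~7.12]{abds}, one can decide in PTIME whether duplicate
elimination leaves any possible world, and if so compute its result as a
po-relation. Our algorithm makes no assumption on the po-relation being
accumulated. Hence Theorem~\ref{thm:main}(i) also holds for queries that use this
operator.

\subsection{Group-By}

Accumulation with group-by splits a possible world into sublists according to
some attributes. It then accumulates each sublist separately, counting positions
within the sublist. Possibility is known to be NP-hard here, by a reduction that
uses an unbounded number of sublists and a monoid that is not a group
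\cite[Theorem~7.2]{abds}. With positions and arbitrary input orders, two sublists
and the group $\ZZ_2$ suffice.

\begin{proposition}\label{prop:groupby}
There is a query with group-by, accumulating in~$\ZZ_2$, for which \poss{} is
NP-complete even if the grouping attribute takes only two values.
\end{proposition}

\begin{proof}
For membership, guess a linear extension. For hardness, group a binary relation
by its first attribute, and let $h(\langle c,j\rangle,i)$ be $1$ if $i=j$ and $0$
otherwise. Given a graph and $k\ge2$, create a tuple $\langle0,0\rangle$ for each
vertex, and a tuple $\langle1,0\rangle$ for each edge, placed above its two
endpoints. Add two identifiers $z<z'$, incomparable to the rest, with tuples
$\langle1,\binom k2+1\rangle$ and $\langle0,k+1\rangle$ respectively.

Both sublists have result~$1$ iff exactly $\binom k2$ edges precede $z$ and
exactly $k$ vertices precede~$z'$. These vertices then include all endpoints of
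these edges, so they form a clique. Conversely, given a $k$-clique, list its
vertices, its edges, $z$, $z'$, the other vertices, and the other edges.
\end{proof}

\section{Comparison With Earlier Work}\label{sec:compare}

\subparagraph*{Order-incomplete data.}
The general algorithms of~\cite{abds} for \poss{} with finite accumulation need
either inputs of bounded width and no direct product (Theorem~6.12 there), or
position-invariant maps, no products, and inputs of bounded width or ia-width
(Theorem~6.14). For groups, Theorem~\ref{thm:main}(i) removes all these
restrictions. The tractability of \cert{} for groups is already in their
Theorem~6.1. Its proof tests whether a single exchange of adjacent elements can
change the result, and is the starting point for our use of exchanges. To find
all results, we need many compatible exchanges, including some between distant
positions.

\subparagraph*{Regular constraints.}
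Amarilli and Paperman~\cite{ap} ask whether a labeled acyclic graph has a
topological sort in a fixed regular language, which corresponds to finite
position-invariant accumulation. They prove a dichotomy between NL and
NP-completeness for counter-free semiautomata with word labels, and membership in
NL for group languages on disjoint unions of paths. Positions move the
tractability boundary. For instance, the two-element monoid with a zero is
trivial in their setting and hard in ours.

\subparagraph*{Prescribed possible worlds.}
Two recent papers concern possibility without accumulation. Bodlaender and
Mallem~\cite{bm} show that the shuffle problem is XNLP-hard in the number of
words. Tan~\cite{tan} finds a linear extension spelling a given word in
subexponential time, for alphabets of polylogarithmic size. That paper builds on
recently announced refutations of the exponential time hypothesis; none of our
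lower bounds uses this hypothesis.

\subparagraph*{Group constraints in optimization.}
Zero-sum arguments are an established way to bound the number of local changes
needed to reach a target. They are used for congruency-constrained integer
programs~\cite{nsz}, and with the Davenport constant for matroid
bases~\cite{liuxu}. Lemma~\ref{lem:abelian} follows this idea, and
Lemma~\ref{lem:growth} adapts the standard count of the subsums of a
zero-sum-free sequence. The matroid problem is fixed-parameter tractable in the
order of an abelian group~\cite{erw}, in contrast with Theorem~\ref{thm:w1}.

\subparagraph*{Scheduling.}
The earliest-deadline rule and its analysis by exchanges are classical, and so is
the vertex--edge order used in Proposition~\ref{prop:groupby}; see~\cite{ls}.
What we add to the exchange argument is the child frame of
Lemma~\ref{lem:exchange}, which keeps an exchange useful after later guesses have
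changed the deadlines, and the decomposition into nested families in
Lemma~\ref{lem:general}.

\section{Conclusion}\label{sec:conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, groups are exactly the finite monoids for which
possibility, or certainty, is tractable for all queries with position-dependent
accumulation and without group-by. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$,
no further effective, finitely generated monoid has tractable possibility for all
such queries.

We do not know whether the exponent $O(|G|^2)$ can be lowered to $O(|G|)$ for
non-abelian groups, or whether the advice in Theorem~\ref{thm:main}(iii) can be
removed. We also leave open the classification of \cert{} for infinite monoids
that are not cancellative.

\end{document}
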